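# Thompson Sampling for Combinatorial Semi-Bandits: The Sharp Leading Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study combinatorial Thompson sampling (CTS) for semi-bandits with $m$ independent base arms, super arms of size at most $K$, and a $B$-Lipschitz expected reward. The best known regret bound is $O(\sum_i B^2\log K\log T/\Delta_i)$, where $\Delta_i$ is the smallest gap of a suboptimal super arm containing arm $i$. We prove that the unmodified algorithm has regret at most $\sum_i B^2\log T/(2\Delta_i)+o(\log T)$. This removes the factor $\log K$, and the constant $1/2$ is optimal for every $K$. The proof uses a non-degeneracy condition, which holds for all multilinear, convex or strictly increasing rewards. It is automatic if the expected reward is one function of the means for all product distributions. Without it, we show that the factor $\log K$ is necessary. Finally, for convex nondecreasing rewards, including linear ones, we give a variant of CTS whose finite-time bound has leading constant arbitrarily close to $1/2$ and a polynomial additive term.

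## 1 Introduction

In the stochastic multi-armed bandit (MAB) problem, a player repeatedly pulls one of $m$ arms with unknown outcome distributions. The regret is the expected reward lost over $T$ rounds relative to always pulling the best arm. Lai and Robbins [14] determined the best possible coefficient of $\log T$ in this loss.

In the combinatorial multi-armed bandit (CMAB) problem [3], the player pulls a feasible set of at most $K$ base arms, called a super arm. With semi-bandit feedback, the outcome of each arm in the set is observed. Routing and matching are typical applications. For independent arms and minimum gap $\Delta_{\min}$, the known lower bound on the regret is of order $m\log T/\Delta_{\min}$ and does not grow with $K$.

Thompson sampling (TS) [20] draws a parameter from a posterior distribution and plays the best action for it. Its combinatorial version, CTS, needs one call to an offline oracle per round. Wang and Chen [22, Theorem 1] bounded its regret by a term exponential in the size of the optimal super arm, plus a logarithmic term with leading coefficient
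$$(2\log K+6)\sum_i B^2/\Delta_i .$$
The factor $\log K$ remains in later analyses [16, 25]. In this paper we determine when it can be removed.

The factor comes from the way suboptimal rounds are counted. Earlier proofs use that a suboptimal super arm is played in round $t$ only if the information collected against it is at most about $\log t$. This permits a history that explores small super arms first and larger ones later, paying the full price at each of $\log K$ scales. We also use a bound in the opposite direction: by every earlier round $s$, CTS had already collected information about $\log s$ against the same alternative. So the information gathered between rounds $s$ and $t$ is at most about $\log(t/s)$. A time-weighted potential turns these inequalities into a regret bound with no loss in the leading constant.

Our contributions are the following.

(a) For CTS with Beta priors and non-degenerate rewards, we prove $\limsup_T Reg(T)/\log T\le\sum_iB^2/(2\Delta_i)$ (Theorem 1). The coefficient is smaller than that of [22] by a factor $4\log K+12$, and no consistent policy has a better constant.

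(b) We construct degenerate Lipschitz rewards on which CTS has regret $\Omega(m\log K\log T/\Delta_{\min})$ for infinitely many $T$ (Theorem 2). Thus non-degeneracy cannot be dropped from (a).

(c) For convex nondecreasing rewards, we remove the factor $\log K$ and the exponential term together, with an explicit bound for every horizon (Theorem 3). The algorithm is a shifted Gaussian version of CTS and makes one oracle call per round.

The upper bounds allow several optimal super arms. The remainder in (a) is not explicit. It cannot be polynomial in general, because of the exponential lower bounds for CTS in [22, 24].

### 1.1 Related Work

For linear rewards and independent arms, Combes et al. [4] introduced the policy ESCB, and Degenne and Perchet [6] proved the bound $O(m\log^2K\log T/\Delta_{\min})$. Perrault et al. [17] obtained this rate for CTS with Lipschitz rewards. Wang and Chen [22] reduced $\log^2K$ to $\log K$, and Perrault [16] extended that rate to probabilistically triggered arms. The closest result to Theorem 3 is due to Zhang and Combes [25]. For linear rewards with a unique optimum, their variance-boosted Gaussian CTS has leading term $O(m\log K\log T/\Delta_{\min})$ and polynomial lower-order terms. Liu et al. [15] obtain a leading term free of $K$ under an $\ell_2$-type smoothness condition, but their smoothness constant is of order $\sqrt K$ for linear rewards.

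The order $m\log T/\Delta_{\min}$ itself is known to be attainable for linear rewards by methods that solve allocation problems. Wagenmaker et al. [21] attain it with an experimental design that is not oracle-efficient. Their oracle-efficient version has an additional Gaussian-width dependence in the leading term. Cuvelier et al. [5] compute asymptotically optimal allocations in polynomial time for several combinatorial families with Gaussian outcomes. To our knowledge, ours are the first bounds of this order for Thompson sampling on arbitrary families of super arms. We do not claim optimality on every instance, which is not to be expected of TS [21].

Our proofs use several existing ideas.

- Gopalan et al. [10] analyze TS through divergence-weighted counts that reach $\log T$.
- Large deviations of posteriors appear in [9, 19], and the pull counts of TS in the classical MAB are studied in [7, 11].
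- Inverse posterior probabilities were used by Agrawal and Goyal [2], and their supremum over the counters by Perrault et al. [17].
- Counting optimistic rounds to show that an optimal action is well sampled follows [13, 25].
- Our potential is a weighted diagonal form of the elliptical potential [1]. Weighted forms are used for non-stationary bandits [18], whereas our weights occur only in the analysis.
- Adding a bonus to the mean of a Thompson sample is also not new; see, e.g., [23].

## 2 Model and Definitions

### 2.1 CMAB Problem Formulation

We use the model of [22]. The base arms are $[m]$, the super arms form a family $\mathcal I\subseteq2^{[m]}$, and $K=\max_{S\in\mathcal I}|S|$. In round $t$ the player chooses $S(t)\in\mathcal I$. A fresh vector $X(t)\in[0,1]^m$ is drawn from an unknown distribution $D$ with mean $\mu$. The player earns $R(S(t),X(t))$ and observes $X_i(t)$ for $i\in S(t)$.

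**Assumption 1.** There is a function $r$ such that $\mathbb E_{X\sim D}[R(S,X)]=r(S,\mu)$, and $r(S,\theta)$ depends only on $\theta_S$.

**Assumption 2.** For all $S\in\mathcal I$ and $\theta,\theta'\in[0,1]^m$, we have $|r(S,\theta)-r(S,\theta')|\le B\|\theta_S-\theta'_S\|_1$.

**Assumption 3.** $D$ is a product distribution.

The oracle returns ${\sf Oracle}(\theta)\in\arg\max_Sr(S,\theta)$. Let $r^*=\max_Sr(S,\mu)$, $\Delta_S=r^*-r(S,\mu)$ and ${\sf OPT}=\{S:\Delta_S=0\}$. The regret is
$$Reg(T)=\mathbb E\Big[\sum_{t\le T}\Delta_{S(t)}\Big].$$
We assume that some gap is positive, and write $\Delta_{\min}$ and $\Delta_{\max}$ for the smallest and largest positive gaps. Put
$$\Delta_i=\min\{\Delta_S:i\in S,\ S\notin{\sf OPT}\},\qquad S_0=\bigcap_{S\in{\sf OPT}}S,$$
where $\min\emptyset=\infty$.

Let $N_i(t)$ be the number of observations of arm $i$ before round $t$. Let $d_i(x)={\rm kl}(\mu_i,x)$ be the Bernoulli Kullback–Leibler divergence. It is continuous as a map $[0,1]\to[0,\infty]$, and it is finite exactly on $(0,1)\cup\{\mu_i\}$. Logarithms are natural.

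### 2.2 Non-degenerate Rewards

For $Z\subseteq[m]$, define the slice
$$\Theta_Z=\{\theta:\ \theta_i\in(0,1)\text{ for }i\in Z,\ \ \theta_i=\mu_i\text{ for }i\notin Z\}.$$

**Assumption 4 (non-degeneracy).** For every $S\notin{\sf OPT}$ and $Z\subseteq S$, the restriction of $r(S,\cdot)$ to $\Theta_Z$ has no local maximum with value exactly $r^*$.

**Proposition 1.** *Assumption 4 holds for every $\mu$ if each $r(S,\cdot)$ is multilinear, or convex, or strictly increasing in each coordinate of $S$. In particular, it holds if Assumption 1 is valid with the same $r$ for all product distributions $D$.*

*Proof.* Suppose that $\theta\in\Theta_Z$ is a local maximum with value $r^*>r(S,\mu)$. Then $Z\ne\emptyset$, so $r(S,\cdot)$ is not strictly increasing. If it is convex, then $r(S,\theta+\lambda(\theta-\mu))\ge r^*+\lambda\Delta_S$ for small $\lambda>0$, a contradiction. If it is multilinear, its restriction is a harmonic polynomial. By the maximum principle it is then constant on the closure of $\Theta_Z$. This closure contains $\mu$, again a contradiction.

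For the last claim, take $D$ to be a product of Bernoulli laws with means $\theta$. This gives
$$r(S,\theta)=\sum_{x\in\{0,1\}^m}R(S,x)\prod_i\theta_i^{x_i}(1-\theta_i)^{1-x_i},$$
which is multilinear. ∎

Thus Assumption 4 adds nothing when Assumption 1 is imposed for all $D$. It is a restriction only when Assumption 1 is imposed on a smaller class of distributions, so that $r$ can be an arbitrary Lipschitz function.

## 3 Combinatorial Thompson Sampling

We analyze the algorithm of [22] without change.

**Algorithm 1 (CTS).** Set $a_i=b_i=1$ for all $i$. In each round $t$:

1. Draw $\theta_i(t)\sim{\rm Beta}(a_i,b_i)$ independently, and play $S(t)={\sf Oracle}(\theta(t))$.
2. For each $i\in S(t)$, draw $Y\sim{\rm Bernoulli}(X_i(t))$. Add $Y$ to $a_i$ and $1-Y$ to $b_i$.

### 3.1 Regret Upper Bound of CTS

Call $c\in[0,\infty)^m$ *admissible* if
$$\sum_i\sqrt{c_i\,d_i(w_i)}\ge\sqrt{\Delta_S}$$
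whenever $S\notin{\sf OPT}$, $Z\subseteq S\setminus S_0$, $w\in\Theta_Z$ and $r(S,w)>r^*$.

**Theorem 1.** *Under Assumptions 1–4, Algorithm 1 satisfies*
$$\limsup_{T\to\infty}\frac{Reg(T)}{\log T}\le\sum_{i\notin S_0}\frac{B^2}{2\Delta_i}.\tag{1}$$
*More generally, the left side is at most $\sum_ic_i$ for every admissible $c$.*

The second statement implies the first. Take $c_i=B^2/(2\Delta_i)$ for $i\notin S_0$ and $c_i=0$ otherwise. Pinsker's inequality and Assumption 2 give
$$\sum_i\sqrt{c_id_i(w_i)}\ge \frac{B\|w-\mu\|_1}{\sqrt{\Delta_S}}\ge\sqrt{\Delta_S}.$$
In the classical MAB with best mean $\mu^*<1$, the choice $c_i=\Delta_i/{\rm kl}(\mu_i,\mu^*)$ for suboptimal $i$ is admissible. So the theorem also contains the asymptotic optimality of TS proved in [2, 13].

The constant in (1) is sharp for every $K$. Take $m/K\ge2$ disjoint super arms of size $K$, with Bernoulli outcomes and the linear reward, so that $B=1$. Give the arms of one super arm mean $1/2+\Delta/K$, and all other arms mean $1/2$. The right side of (1) equals $(m-K)/(2\Delta)$. This is a classical bandit whose arms are the super arms. By [14], every consistent policy (one with regret $o(T^a)$ for all $a>0$ on all instances) has
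$$\liminf_{T\to\infty}\frac{Reg(T)}{\log T}\ge\frac{(m/K-1)\Delta}{K\,{\rm kl}(\frac12,\frac12+\frac\Delta K)}\ge\Big(1-\frac{4\Delta^2}{K^2}\Big)\frac{m-K}{2\Delta}.$$

#### 3.1.1 Proof of Theorem 1

By Assumption 3, we may draw in advance a *table* with independent rows, whose $i$-th row lists the successive i.i.d. observations of arm $i$. For Algorithm 1 these are the variables $Y$, which are ${\rm Bernoulli}(\mu_i)$. Write $\Pr_t$ for probability conditional on the whole table and on the rounds before $t$. Under $\Pr_t$ the counters are fixed and the samples $\theta_i(t)$ are independent.

Given $\varepsilon>0$ with $\omega:=BK\varepsilon<\Delta_{\min}/2$, call round $t$

- *low* if $r(S(t),\theta(t))<r^*-\omega$;
- *high* if $r(S(t),\theta(t))>r^*+\omega$;
- *exploratory* if it is not low and $S(t)\notin{\sf OPT}$.

Given $a\ge1$, put $\ell_t=\lceil a\log(et)\rceil$ and $A=2ma$, so that $m\ell_t\le A\log(et)$. Define
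$$\mathcal W_t=\{|\theta_i(s)-\mu_i|\le\varepsilon\text{ for all }s\le t\text{ and all }i\text{ with }N_i(s)\ge\ell_t\},$$
$$H_T=\sum_{t\le T}{\Pr}_t[t\text{ is high}],\qquad \phi(p)=p^{-1}\log(e/p).$$

We need three preparatory lemmas, proved in Appendix A. The first applies to any rule that plays ${\sf Oracle}(\theta(t))$.

**Lemma 1.** *Suppose that $\Pr[\neg\mathcal W_t]\le t^{-2}$ and $\Pr_t[t\text{ is not low}]\ge p$ for all $t$, where $p\in(0,1]$ is a function of the table.*

*(a) On $\mathcal W_T$, at most $A\log(eT)$ rounds $t\le T$ are high or exploratory. Hence $\mathbb E[H_T]\le A\log(eT)+1$.*

*(b) The expected total number of low rounds is at most $7A\log(4A)\,\mathbb E[\phi(p)]$.*

Let $\Pi_{i,n}$ be the Beta posterior of arm $i$ after $n$ observations, and let $p_{i,n}=\Pi_{i,n}\{|x-\mu_i|\le\varepsilon\}$.

**Lemma 2.** *(a) For $\varepsilon\in(0,1)$ there are $\gamma\in(0,1)$ and $C_\varepsilon<\infty$ such that, for all $n\ge0$,*
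$$\mathbb E[(1/p_{i,n}-1)^{1+\gamma}]\le C_\varepsilon e^{-n\varepsilon^2/3}.$$

*(b) Almost surely, for all $y>0$, $w\in(0,1)$ and $\delta>0$,*
$$\limsup_n\tfrac1n\log\Pi_{i,n}\{d_i(x)\ge y\}\le-y,\qquad\liminf_n\tfrac1n\log\Pi_{i,n}\{|x-w|\le\delta\}\ge-d_i(w).$$

The next lemma is the only place where Assumption 4 is used.

**Lemma 3.** *For every $\eta\in(0,1)$ there are $\omega_0>0$ and finite sets $\mathcal F_S\subseteq\bigcup_{Z\subseteq S}\Theta_Z$, for $S\notin{\sf OPT}$, with the following properties. Every $w\in\mathcal F_S$ has $r(S,w)>r^*+2\omega_0$. If $r(S,\theta)\ge r^*-\omega_0$, then at least one of the following holds:*

*(I) $d_i(\theta_i)>1/\eta$ for some $i\in S$;*

*(II) some $w\in\mathcal F_S$ has $d_i(w_i)\le(1+\eta)d_i(\theta_i)$ for all $i$.*

Now fix an admissible $c$ and $\eta\in(0,1)$. Apply Lemma 3, let $\mathcal F=\bigcup_S\mathcal F_S$, and choose $\varepsilon\in(0,1)$ with $\omega<\min\{\omega_0,\Delta_{\min}/2\}$. In every exploratory round, $(S(t),\theta(t))$ satisfies (I) or (II). We split the regret into three terms: low rounds, exploratory rounds of type (I), and exploratory rounds of type (II).

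**The first term.** Lemma 2(a) gives
$$\Pr[N_i(s)=n,\ |\theta_i(s)-\mu_i|>\varepsilon]\le\mathbb E[1-p_{i,n}]=O(e^{-n\varepsilon^2/6}).$$
By a union bound over $i$, $s\le t$ and $n\ge\ell_t$, we can fix $a$ so that $\Pr[\neg\mathcal W_t]\le t^{-2}$ for all $t$.

A round with $\|\theta(t)-\mu\|_\infty\le\varepsilon$ is not low, so we may take $p=\prod_i\inf_np_{i,n}$. Bounding a supremum by a sum, Lemma 2(a) shows that $\sup_n1/p_{i,n}$ has a finite moment of order $1+\gamma$. The rows are independent, so $\mathbb E[p^{-1-\gamma}]<\infty$, and hence $\mathbb E[\phi(p)]<\infty$. By Lemma 1(b), low rounds contribute $O(1)$ to the regret.

**The second term.** For $w\in\mathcal F$ let
$$I_w(t)=\sum_iN_i(t)d_i(w_i).$$
This is the information collected against $w$, and it is nondecreasing in $t$. By Lemma 2(b) and $p>0$, there is an almost surely finite function $\Xi\ge1$ of the table such that, for all $t$, $i$ and $w\in\mathcal F$,
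$${\Pr}_t[d_i(\theta_i(t))>1/\eta]\le\Xi e^{-N_i(t)/(2\eta)},\tag{2}$$
$${\Pr}_t[d_j(w_j)\le(1+\eta)d_j(\theta_j(t))\text{ for all }j]\le\Xi e^{-I_w(t)/(1+\eta)^2},\tag{3}$$
$${\Pr}_t[\|\theta(t)-w\|_\infty\le\varepsilon]\ge\Xi^{-1}e^{-(1+\eta)I_w(t)}.\tag{4}$$
The coordinates with $w_j=\mu_j$ impose no constraint in (3), and together they contribute a factor at least $p$ in (4).

Given the table, the event in (2) occurs together with $N_i(t)>4\eta\log t$ with probability at most $\Xi t^{-2}$. By the Borel–Cantelli lemma, there is an almost surely finite $t_0$ such that this never happens for $t\ge t_0$. Each round of type (I) in $[t_0,T]$ therefore increments a counter that is at most $4\eta\log T$. There are at most $m(4\eta\log T+1)$ such rounds.

**The third term.** This is where the factor $\log K$ is removed. The tool is the following deterministic lemma. Put $\kappa=mK^2\Delta_{\max}/\Delta_{\min}$.

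**Lemma 4.** *Let $T\ge2$, $E>0$, $c\in[0,\infty)^m$ and $\bar c=\sum_ic_i$. Let $\mathcal T\subseteq[T]$ be a set of rounds with $S(t)\notin{\sf OPT}$. Suppose that each $t\in\mathcal T$ has a vector $g(t)\in[0,\infty)^m$, supported on $S(t)$, such that*
$$\sum_i\sqrt{c_ig_i(t)}\ge\sqrt{\Delta_{S(t)}},\tag{5}$$
$$\sum_i\big(N_i(t+1)-N_i(s)\big)g_i(t)\le\log(t/s)+E\quad\text{for all }s\in[t].\tag{6}$$
*Then, with $\Lambda=\log\big(1+\kappa(1+E^{-1}\log T)\big)$,*
$$\sum_{t\in\mathcal T}\Delta_{S(t)}\le\bar c\,\big(\sqrt{\log T}+\sqrt{2E\Lambda}\big)^2.$$

*Proof.* Decreasing the entries of $g(t)$ preserves (6). So we may discard all arms with $c_i=0$ and assume equality in (5). Then $\sum_ic_ig_i(t)\le\Delta_{\max}$, and some $i\in S(t)$ has $c_ig_i(t)\ge\Delta_{\min}/K^2$. For this arm, (6) with $s=1$ gives $N_i(t+1)\le c_iK^2(\log T+E)/\Delta_{\min}$. Each positive value of a counter is reached only once, so
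$$|\mathcal T|\le\bar cK^2(\log T+E)/\Delta_{\min}.\tag{7}$$

Fix $\lambda>0$ and let $\nu_i=Ec_i/\Delta_{\max}$. Define $M_i(0)=\nu_i$ and, for $t\ge1$,
$$M_i(t)=\nu_it^\lambda+\sum_{u\in\mathcal T:\ u\le t,\ i\in S(u)}u^\lambda.$$
For $t\in\mathcal T$ and real $x\in(0,t]$, inequality (6) with $s=\lceil x\rceil$ implies
$$\sum_ig_i(t)\,\big|\{u\in\mathcal T:x\le u\le t,\ i\in S(u)\}\big|\le\log(t/x)+E.$$
Integrate this against the probability density $\lambda x^{\lambda-1}t^{-\lambda}$ on $(0,t]$. The indicator of $x\le u$ integrates to $(u/t)^\lambda$, and $\log(t/x)$ integrates to $1/\lambda$. Adding $\sum_i\nu_ig_i(t)\le E$, we get
$$\sum_ig_i(t)M_i(t)t^{-\lambda}\le\frac1\lambda+2E.$$
By (5) and the Cauchy–Schwarz inequality,
$$\Delta_{S(t)}\le\Big(\frac1\lambda+2E\Big)\sum_{i\in S(t)}\frac{c_it^\lambda}{M_i(t)}\le\Big(\frac1\lambda+2E\Big)\sum_ic_i\log\frac{M_i(t)}{M_i(t-1)}.$$
The last step uses that every $M_i$ is nondecreasing and that $M_i(t)-M_i(t-1)\ge t^\lambda$ for $i\in S(t)$.

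Sum over $t$ and use $M_i(T)\le(\nu_i+|\mathcal T|)T^\lambda$. This gives
$$\sum_{t\in\mathcal T}\Delta_{S(t)}\le\Big(\frac1\lambda+2E\Big)\sum_ic_i\Big(\lambda\log T+\log\Big(1+\frac{|\mathcal T|}{\nu_i}\Big)\Big)\le\bar c\Big(\frac1\lambda+2E\Big)(\lambda\log T+\Lambda).$$
The second inequality follows from Jensen's inequality with weights $c_i/\bar c$, and (7). Taking $\lambda=\sqrt{\Lambda/(2E\log T)}$ finishes the proof. ∎

To verify (6), we bound $I_w$ from both sides.

*Upper bound.* Given the table, the event in (3) occurs together with $I_w(t)>(1+\eta)^3\log t$ with probability at most $\Xi t^{-1-\eta}$. By Borel–Cantelli, after enlarging $t_0$, every round $t\ge t_0$ of type (II) and its vector $w$ satisfy
$$I_w(t)\le(1+\eta)^3\log t\le(1+7\eta)\log t.\tag{8}$$

Almost surely, there are finitely many low rounds and $\mathcal W_t$ holds for all large $t$. By Lemma 1(a), only $O(\log t)$ of the first $t$ rounds are then suboptimal. Hence $N_i(t)/t\to1$ for $i\in S_0$. Since $\mathcal F$ is finite, we may enlarge $t_0$ again so that (8) forces $w_i=\mu_i$ on $S_0$. By admissibility, the vector $g_i(t)=d_i(w_i)$ then satisfies (5).

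*Lower bound.* Let $w\in\mathcal F_S$. If $\|\theta(u)-w\|_\infty\le\varepsilon$, then $r(S,\theta(u))>r^*+\omega$, so round $u$ is high. Summing (4) over $u\le s$ gives
$$s\,\Xi^{-1}e^{-(1+\eta)I_w(s)}\le H_T\qquad\text{for all }s\le T.$$
Therefore
$$I_w(s)\ge(1-\eta)\log s-\log^+(\Xi H_T).\tag{9}$$

Let $\mathcal G_T$ be the event that
$$t_0\le\eta\log T\qquad\text{and}\qquad\log^+(\Xi H_T)+\sum_{w\in\mathcal F}\sum_id_i(w_i)\le\eta\log T.$$
Since $\mathbb E[H_T]=O(\log T)$, we have $\Pr[\mathcal G_T]\to1$. On $\mathcal G_T$, inequalities (8) and (9) give, for every round $t\in[t_0,T]$ of type (II) and every $s\le t$,
$$I_w(t+1)-I_w(s)\le\log(t/s)+9\eta\log T.$$
This is (6) with $E=9\eta\log T$. By Lemma 4, these rounds cost at most
$$\bar c\,\big(1+\sqrt{18\eta\Lambda_\eta}\big)^2\log T,\qquad\text{where }\Lambda_\eta=\log\big(1+\kappa(1+1/(9\eta))\big).$$

**Sum of all the terms.** By Lemma 1(a), the exploratory rounds contribute at most
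$$\Delta_{\max}\big(A\log(eT)\Pr[\neg\mathcal G_T]+1/T\big)=o(\log T)$$
to the expected regret outside $\mathcal G_T$. Adding the rounds before $t_0$ and the three terms, we obtain
$$\limsup_{T\to\infty}\frac{Reg(T)}{\log T}\le\bar c\,\big(1+\sqrt{18\eta\Lambda_\eta}\big)^2+(4m+1)\eta\Delta_{\max}.$$
The constant $\kappa$ does not depend on $\eta$, so $\eta\Lambda_\eta\to0$ as $\eta\to0$. This proves Theorem 1. ∎

### 3.2 Degenerate Rewards

Without Assumption 4, the order of the bound in [22] cannot be improved. The reason is that a reward function can read the time from the samples of well-observed arms. It can use this to withhold large super arms until the small ones have been explored.

**Theorem 2.** *For every $\Delta\in(0,1]$ and arbitrarily large $K$, there is an instance satisfying Assumptions 1–3 with $B=1$ and all positive gaps equal to $\Delta$, on which Algorithm 1 has*
$$\limsup_{T\to\infty}\frac{Reg(T)}{\log T}\ge\frac{m\log K}{5120\,\Delta}.$$

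*Proof.* Fix $J\ge1$ and $b=2^{12}$. There is a set $G$ of $2J+1$ arms with constant outcome $0$, and there are $b^J$ further arms with constant outcome $1/2$. For each level $j\in[J]$, partition the latter arms into blocks of size $b^j$. The super arms are $G$ and the sets $G\cup Q$, where $Q$ is a block. Thus $m=K=b^J+2J+1$.

Choose increasing integers $\tau_k\ge4$ such that $T_k=2\tau_k^{2J}$ satisfies $T_{k-1}^2=o(\log T_k)$. Put
$$\delta_j=\Delta b^{-j},\qquad x_{k,j}=\tau_k^{-(J+j)},\qquad U_j=\bigcup_k(x_{k,j},2x_{k,j}),$$
$$\psi_j(z)=\min\{\delta_j/2,\ {\rm dist}(z,U_j^c)-{\rm dist}(z,U_j)\}.$$
The function $\psi_j$ is $1$-Lipschitz, positive on $U_j$, negative outside $\overline{U_j}$, and zero at $0$. Set $r(G,\theta)=0$, and for a block $Q$ of level $j$ set
$$r(G\cup Q,\theta)=\psi_j\big(\max_{i\in G}\theta_i\big)-\sum_{i\in Q}\big(\tfrac12+\delta_j-\theta_i\big)^+.$$
The outcomes are deterministic, so Assumptions 1–3 hold with $R=r$ and $B=1$. The super arm $G$ is optimal and all other gaps equal $\Delta$.

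Let $T=T_k$, $y_j=b^j\log T/\Delta^2$ and $z(t)=\max_{i\in G}\theta_i(t)$. For $i\in G$ we have $\theta_i(t)\sim{\rm Beta}(1,t)$. As before, $\Xi$ denotes a finite function of the table. Each of the following claims holds with probability tending to one as $k\to\infty$.

*Claim 1: each block of level $j$ is played at most $8y_j+1$ times up to round $T$.*

Playing $Q$ requires $\theta_i\ge1/2+\delta_j/2$, and hence $d_i(\theta_i)\ge\delta_j^2/2$, for all $i\in Q$. After $n$ plays of $Q$, Lemma 2(b) bounds the conditional probability of this by $\Xi e^{-nb^j\delta_j^2/4}$. For $n\ge8y_j$ this is at most $\Xi T^{-2}$. A union bound proves the claim.

*Claim 2: for $j<J$, no block of level above $j$ is played in a round $t\in(T_{k-1}^2,2/x_{k,j}]$.*

Such a play requires $z(t)\le2x_{k,j+1}$ or $z(t)\ge2/T_{k-1}$. This has probability at most $(4/\tau_k)^{2J+1}+|G|e^{-2t/T_{k-1}}$. The sum of these bounds over the stated rounds tends to zero.

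*Claim 3: each block $Q$ of level $j$ has an arm with more than $y_j/128$ observations by round $2/x_{k,j}$.*

The interval $(1/x_{k,j},2/x_{k,j}]$ contains at least $\sqrt T$ rounds. For large $k$, in each of them $z(t)\in U_j$ has probability at least $10^{-|G|}$, because $e^{-u}-e^{-2u}>0.11$ on $[1,2]$. Apply Lemma 2(b) with $w=1/2+2\delta_j$ and $\delta=\delta_j$, noting that $d_i(w)\le16\delta_j^2$. While all counters in $Q$ are at most $y_j/128$, the event that $\theta_i(t)\ge1/2+\delta_j$ for all $i\in Q$ has conditional probability at least
$$\Xi^{-1}\exp(-32b^j\delta_j^2y_j/128)=\Xi^{-1}T^{-1/4}.$$
These two events are conditionally independent. Together they give $r(G\cup Q,\theta(t))>0$, which forces a suboptimal play. By a Chernoff bound given the table, with probability tending to one either Claim 3 holds or there are at least $T^{1/5}$ suboptimal plays. Claim 1 excludes the latter.

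Now consider the arm given by Claim 3. At most $T_{k-1}^2=o(y_j)$ of its observations come from the initial rounds. After those rounds, none come from higher levels, and at most $8y_j/(b-1)+J$ come from lower levels. So $Q$ itself is played at least $y_j/256$ times for large $k$. Summing over all blocks,
$$Reg(T_k)\ge(1-o(1))\frac{Jb^J\log T_k}{256\,\Delta}.$$
Finally, $b^J\ge m/2$ and $\log K\le10J$. ∎

## 4 Convex Reward Case

We now give a bound that is explicit for every horizon and has no exponential term. It requires the following assumption, which covers linear rewards on any family $\mathcal I$.

**Assumption 5.** Each $r(S,\cdot)$ is defined on $\mathbb R^m$, where it is convex and nondecreasing and satisfies the inequality of Assumption 2. The oracle is exact on $\mathbb R^m$.

Let $X_{i,1},X_{i,2},\dots$ be the observations of arm $i$. For $n\ge1$ put
$$\bar X_{i,n}=\frac{1+X_{i,1}+\dots+X_{i,n-1}}n,\qquad h_n=4\sqrt{\log(2mn)}.$$

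**Algorithm 2 (shifted CTS).** In round $t$, let $n_i(t)=N_i(t)+1$ and draw independent standard Gaussians $\xi_i(t)$. Play $S(t)={\sf Oracle}(\theta(t))$, where
$$\theta_i(t)=\bar X_{i,n_i(t)}+\frac{h_{n_i(t)}+\xi_i(t)}{2\sqrt{n_i(t)}}.$$

The algorithm does not need to know $T$, $B$ or the gaps.

### 4.1 Regret Upper Bound

**Theorem 3.** *There is a universal constant $\alpha$ such that, under Assumptions 1–3 and 5, Algorithm 2 satisfies, for all $T\ge2$ and $\rho\in(0,1]$,*
$$Reg(T)\le(1+\rho)\sum_i\frac{B^2\log T}{2\Delta_i}+\frac{\alpha\Gamma^4}{\rho^4}\left(\frac{m^2B^2+m\Delta_{\max}^2}{\Delta_{\min}}+\frac{mK^2B^2\Delta_{\max}}{\Delta_{\min}^2}\right),$$
*where $\Gamma=\log\dfrac{3m(B+\Delta_{\max})}{\rho\Delta_{\min}}$.*

Compared with [25], the leading term loses the factor $\log K$ and has the sharp constant. The reward may also be nonlinear, and the optimum need not be unique.

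The shift is large enough that all samples usually exceed their means simultaneously, which removes the exponential term. It is also small enough that $h_n^2=O(\log\log T)$ for arms with $O(\log T)$ observations, so the leading constant is unaffected. Convexity provides a quantitative replacement for Lemma 3. The proof is in Appendix B.

## 5 Conclusion and Future Work

For non-degenerate rewards, the asymptotic regret of CTS is at most $\sum_iB^2\log T/(2\Delta_i)$, whatever the size of the super arms, and this constant is sharp. Degenerate Lipschitz rewards can force the extra factor $\log K$.

Two questions remain. The first is whether Theorem 3 extends to all monotone multilinear rewards. The second is whether Lemma 4 has an analogue for correlated or probabilistically triggered arms.

## Appendix A: Proof of Lemmas in Section 3.1.1

### A.1 Proof of Lemma 1

Fix $t$. Call a round $s\le t$ *saturated* if $N_i(s)\ge\ell_t$ for all $i\in S(s)$. At most $m\ell_t$ rounds are unsaturated. On $\mathcal W_t$, a saturated round satisfies
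$$|r(S(s),\theta(s))-r(S(s),\mu)|\le\omega.$$
Such a round is not high. If it is not low, its gap is at most $2\omega<\Delta_{\min}$, so it plays an optimal super arm. This proves (a).

For (b), suppose that $\mathcal W_t$ holds and that more than $m\ell_t$ rounds before $t$ are not low. One of them is saturated, so it plays some $S\in{\sf OPT}$. All counters of $S$ are still at least $\ell_t$ in round $t$. Hence $r(S,\theta(t))\ge r^*-\omega$, and round $t$ is not low.

Given the table, the number of non-low rounds before $t$ stochastically dominates ${\rm Bin}(t-1,p)$. Therefore
$$\Pr[t\text{ is low}]\le t^{-2}+\mathbb E\big[\Pr[{\rm Bin}(t-1,p)\le A\log(et)\mid p]\big].$$
Let $x=2A/p$. Since $x\log(et)\le t/2+x\log(2x)$, we have $A\log(et)\le p(t-1)/2$ whenever $t\ge2+2x\log(2x)$. For these $t$, the Chernoff bound makes the inner probability at most $e^{-p(t-1)/8}$. Summing over $t$, the expected number of low rounds is at most
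$$\mathbb E\Big[4+\frac{4A}p\log\frac{4A}p+\frac8p\Big]\le7A\log(4A)\,\mathbb E[\phi(p)],$$
where we used $A\ge2$. ∎

### A.2 Proof of Lemma 2

(a) Let $L(x)$ be the likelihood of the first $n$ observations of arm $i$. Suppose that $\mu_i+\varepsilon<1$. Let $P=[\mu_i+\varepsilon/3,\mu_i+2\varepsilon/3]$ and
$$U_+=\int_{\mu_i+\varepsilon}^1L(x)\,dx\Big/\int_PL(y)\,dy.$$
If $\mu_i+\varepsilon\ge1$, let $U_+=0$. Define $U_-$ symmetrically. Then $1/p_{i,n}-1\le U_++U_-$, so by symmetry it suffices to bound the moment of $U_+$.

For $x\ge\mu_i+\varepsilon$ and $y\in P$, the likelihood ratio of $x$ to $y$ for one observation is at most $3/\varepsilon$. Its mean is
$$\mu_i\frac xy+(1-\mu_i)\frac{1-x}{1-y}=1-\frac{(x-y)(y-\mu_i)}{y(1-y)}\le1-\frac{4\varepsilon^2}9.$$
Define $\gamma$ by $(3/\varepsilon)^\gamma=e^{\varepsilon^2/9}$. By independence, $\mathbb E[(L(x)/L(y))^{1+\gamma}]\le e^{-n\varepsilon^2/3}$.

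The Cauchy–Schwarz inequality gives $(\int_PL)^{-1}\le|P|^{-2}\int_PL^{-1}$. Jensen's inequality on a domain of measure at most one then yields
$$U_+^{1+\gamma}\le|P|^{-2(1+\gamma)}\int_{\mu_i+\varepsilon}^1\int_P\Big(\frac{L(x)}{L(y)}\Big)^{1+\gamma}dy\,dx.$$
Taking expectations proves (a).

(b) Let $\hat\mu_n$ be the empirical mean. By the standard entropy bounds on binomial coefficients [8, Chapter 11], the density of $\Pi_{i,n}$ at $x$ lies between $e^{-n\,{\rm kl}(\hat\mu_n,x)}$ and $(n+1)e^{-n\,{\rm kl}(\hat\mu_n,x)}$. Almost surely $\hat\mu_n\to\mu_i$.

The set $\{d_i\ge y\}$ is compact and ${\rm kl}$ is lower semicontinuous on $[0,1]^2$. Hence
$$\liminf_n\ \inf_{x:\,d_i(x)\ge y}{\rm kl}(\hat\mu_n,x)\ge y,$$
which gives the upper bound. For the lower bound, integrate the density over an arbitrarily small interval around $w$, and use the continuity of ${\rm kl}$ at $(\mu_i,w)$. ∎

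### A.3 Proof of Lemma 3

Fix $S\notin{\sf OPT}$. We cover the compact set $\{\theta\in[0,1]^m:r(S,\theta)\ge r^*\}$ by relatively open sets. Let $\theta^0$ be one of its points.

If $d_i(\theta_i^0)=\infty$ for some $i\in S$, use the set $\{\theta:d_i(\theta_i)>1/\eta\}$. Condition (I) holds on it.

Otherwise let $Z=\{i\in S:\theta_i^0\ne\mu_i\}$. For $i\in Z$ we have $\theta_i^0\in(0,1)$ and $d_i(\theta_i^0)>0$. There are points $w\in\Theta_Z$ with $r(S,w)>r^*$ and $w_Z$ arbitrarily close to $\theta^0_Z$. This is immediate if $r(S,\theta^0)>r^*$, and it is Assumption 4 if $r(S,\theta^0)=r^*$. Choose such a $w$ with $d_i(w_i)<(1+\eta)d_i(\theta_i^0)$ for all $i\in Z$. Use the set
$$\{\theta:d_i(w_i)<(1+\eta)d_i(\theta_i)\text{ for all }i\in Z\}.$$
Condition (II) holds on it, since $d_i(w_i)=0$ for $i\notin Z$.

Take a finite subcover, and let $\mathcal F_S$ consist of its vectors $w$. The complement of the subcover is compact, and $r(S,\cdot)<r^*$ on it. Since $\mathcal I$ is finite, every sufficiently small $\omega_0$ has both required properties. ∎

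## Appendix B: Proof of Theorem 3

In this appendix $C$ denotes a universal constant that may change from line to line, and $\Phi$ is the standard normal distribution function. The table now consists of the variables $X_{i,n}$. Put $\zeta_{i,n}=2\sqrt n(\bar X_{i,n}-\mu_i)$. With $n=n_i(t)$, we have
$$2\sqrt n\,(\theta_i(t)-\mu_i)=\zeta_{i,n}+h_n+\xi_i(t).\tag{10}$$
For $x\ge0$, Hoeffding's inequality [12] gives
$$\Pr[\zeta_{i,n}\le-x]\le e^{-x^2/2},\qquad\Pr[\zeta_{i,n}\ge x+2]\le e^{-x^2/2}.\tag{11}$$
Integrating the normal density over $[x,x+1]$ gives
$$\Phi(-x)\ge(2\pi)^{-1/2}e^{-(x+1)^2/2}.\tag{12}$$

### B.1 A Lemma on Low Rounds

**Lemma 5.** *Algorithm 2 satisfies the hypotheses of Lemma 1 with $a=1+C\varepsilon^{-2}\log(2m)$ and $\mathbb E[\phi(p)]\le C$.*

*Proof.* Let $x_t=\sqrt{2\log(4mt^3)}$. With probability at least $1-t^{-2}$, we have $|\xi_i(s)|\le x_t$ and $|\zeta_{i,n}|\le x_t+2$ for all $i$ and all $s,n\le t$. Also $(2x_t+2+h_t)^2\le C\log(2m)\log(et)$. By (10), this event implies $\mathcal W_t$ for the stated $a$.

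Let $q_{i,n}=\Phi(\zeta_{i,n}+h_n)$, which is the conditional probability of $\theta_i(t)\ge\mu_i$ when $n_i(t)=n$. By monotonicity, a round with $\theta(t)\ge\mu$ is not low. So we may take $p=\prod_i\inf_nq_{i,n}$.

Write $h=h_n\ge3$ and $y=\zeta_{i,n}+h$. Note that $\phi$ is decreasing and $1\le\phi(q)\le q^{-2}$. We bound $\mathbb E[\phi(q_{i,n})-1]$ in three ranges.

- If $y\ge h/2$, then $\phi(q_{i,n})-1\le6(1-q_{i,n})\le3e^{-h^2/8}$.
- The event $0\le y<h/2$ has probability at most $e^{-h^2/8}$, and $\phi(q_{i,n})\le4$ on it.
- For an integer $k\ge0$, the event $-k-1\le y<-k$ has probability at most $e^{-(h+k)^2/2}$. By (12), $\phi(q_{i,n})\le C(k+2)^2e^{(k+2)^2/2}$ on it. The product of these bounds is at most $C(k+2)^2e^{-k-h^2/2}$, which is summable in $k$.

Hence $\mathbb E[\phi(q_{i,n})-1]\le Ce^{-h_n^2/8}=C(2mn)^{-2}$. Summing over $n$ gives $\mathbb E[\phi(\inf_nq_{i,n})]\le1+C/m^2$. Since $\phi(qq')\le\phi(q)\phi(q')$ and the rows are independent, $\mathbb E[\phi(p)]\le(1+C/m^2)^m\le e^C$. ∎

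### B.2 Main Proof of Theorem 3

Set
$$\eta=\frac{\rho^2}{1000\Gamma},\qquad\omega=\frac{\eta\Delta_{\min}}6,\qquad\varepsilon=\frac\omega{BK}.$$
Then $\Gamma\ge1$, $\log(1/\eta)\le9\Gamma$ and $\log\kappa\le3\Gamma$. With $a$ from Lemma 5,
$$A\le2m+\frac{C\Gamma^3mK^2B^2}{\rho^4\Delta_{\min}^2},\qquad\log(4A)\le C\Gamma.\tag{13}$$

**The first term: low rounds.** By Lemmas 1 and 5, these cost at most $C\Gamma A\Delta_{\max}$ in expectation.

**The second term: exploratory rounds on atypical runs.** Let $F=A\log(eT)>e$. Consider the following four events.

1. $\|\xi(t)\|_2\le\sqrt m+\sqrt{2\log(tF^2)}$ for all $t\le T$.
2. $\zeta_{i,n}\le2+2\sqrt{\log F}$ for all $i$ and all $n\le\ell_T$.
3. $\zeta_{i,n}+h_n\ge-\sqrt{2\log F}$ for all $i$ and all $n$.
4. $H_T\le2F^2$.

Each fails with probability at most $1/F$. For the first, use Gaussian concentration of the norm and $\sum_{t\le T}1/t\le F$. For the second, use (11) and $m\ell_T\le F$. For the third, use (11) and $\sum_{i,n}e^{-h_n^2/2}\le1$. For the fourth, use Lemma 1(a) and Markov's inequality.

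Let $\mathcal G$ be the intersection of these events with $\mathcal W_T$. On $\mathcal W_T$ there are at most $F$ exploratory rounds, and $\Pr[\neg\mathcal W_T]\le T^{-2}$. So exploratory rounds contribute at most $5\Delta_{\max}$ to the expected regret outside $\mathcal G$.

**The third term: exploratory rounds on $\mathcal G$.** Put $\beta=\sqrt{m\log F}$ and
$$\|x\|_{(s)}=\Big(2\sum_in_i(s)x_i^2\Big)^{1/2}.$$
Fix an exploratory round $t\le T$ and let $S=S(t)$. Define $u_i=(\theta_i(t)-\mu_i)^+$ if $i\in S$ and $N_i(t)<\ell_T$, and $u_i=0$ otherwise. Let $v=(1+\eta)u$.

On $\mathcal W_T$ we have $\theta_i(t)\le\mu_i+u_i+\varepsilon$ for all $i\in S$. Round $t$ is not low, so monotonicity and Lipschitz continuity give $r(S,\mu+u)\ge r^*-2\omega$. By convexity,
$$r(S,\mu+v)\ge r(S,\mu)+(1+\eta)(\Delta_S-2\omega)\ge r^*+2\omega.\tag{14}$$

For $n\le\ell_T$ we have $h_n\le4\sqrt{\log(2F)}$. By (10) and event 2, $2\sqrt{n_i(t)}\,u_i\le|\xi_i(t)|+C\sqrt{\log F}$. Event 1 then gives
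$$\|v\|_{(t)}\le(1+\eta)\big(\sqrt{\log t}+C\beta\big).\tag{15}$$

For a bound from below, consider any fixed $x\ge0$ supported on $S$ with $r(S,\mu+x)\ge r^*+2\omega$. A round whose sample is at least $\mu+x$ on $S$ is high. By (10), event 3 and (12), for all $s'\le s\le T$,
$${\Pr}_{s'}[s'\text{ is high}]\ge\prod_{i\in S}\Phi\big(-2\sqrt{n_i(s)}\,x_i-\sqrt{2\log F}\big)\ge\exp\big(-(\|x\|_{(s)}+C\beta)^2\big).$$
On $\mathcal G$ this inequality holds for all such $S$ and $x$ simultaneously. By (14) we may therefore apply it to $x=v$. Summing over $s'\le s$ and using event 4 gives
$$\|v\|_{(s)}\ge\sqrt{\log s}-C\beta.\tag{16}$$

Combining (15) and (16), for all $s\le t$,
$$\|v\|_{(t)}^2-\|v\|_{(s)}^2\le\log\frac ts+3\eta\log T+C\big(\beta\sqrt{\log T}+\beta^2\big)\le\log\frac ts+4\eta\log T+\frac{C\beta^2}\eta.$$
Here $\beta^2=m\log A+m\log\log(eT)$. Apply $y\log z\le\eta z+y\log(y/\eta)$ with $y=Cm/\eta$ and $z=\log(eT)$, and use (13). We obtain
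$$2\sum_i\big(N_i(t)-N_i(s)\big)v_i^2\le\log\frac ts+5\eta\log T+\frac{Cm\Gamma}\eta.\tag{17}$$

By (14), $B\|v\|_1\ge\Delta_S$. Define
$$v'=\frac{\Delta_S}{B\|v\|_1}\,v\le v,\qquad g_i(t)=2(v_i')^2,\qquad c_i=\frac{B^2}{2\Delta_i}.$$
Then $\sum_i\sqrt{c_ig_i(t)}\ge B\|v'\|_1/\sqrt{\Delta_S}=\sqrt{\Delta_S}$, which is (5). Also $\sum_ig_i(t)\le2\Delta_{\max}^2/B^2$. So (17) implies (6) with
$$E=5\eta\log T+E_0,\qquad E_0=\frac{Cm\Gamma}\eta+\frac{2\Delta_{\max}^2}{B^2}.$$
For this $E$ we have $\Lambda\le\log(\kappa/\eta)\le12\Gamma$. By Lemma 4 and the inequality $(x+y)^2\le(1+\rho/2)x^2+3y^2/\rho$, the exploratory rounds cost at most
$$\bar c\Big(\big(1+\tfrac\rho2\big)\log T+\frac{72\Gamma E}\rho\Big)\le(1+\rho)\bar c\log T+\frac{72\,\bar c\,\Gamma E_0}\rho$$
on $\mathcal G$. The last step uses $360\Gamma\eta/\rho\le\rho/2$.

**Sum of all the terms.** Altogether,
$$Reg(T)\le(1+\rho)\bar c\log T+\frac{72\,\bar c\,\Gamma E_0}\rho+C\Gamma A\Delta_{\max}+5\Delta_{\max}.$$
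In the last three terms, substitute $\bar c\le mB^2/(2\Delta_{\min})$, the values of $E_0$ and $\eta$, and (13). Since $\Delta_{\max}\le\Delta_{\max}^2/\Delta_{\min}$, this gives the bound of Theorem 3. ∎
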